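# Optimal Regret Exponents for Partially Observed Contextual Bandits with Non-Gaussian I.I.D. Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In partially observed contextual bandits, rewards are linear in hidden contexts, and policies compete with the rule that ranks arms by the best linear predictor of reward. Poly-logarithmic regret is known for Gaussian models and has been claimed for sub-Gaussian ones. We determine what is possible without normality for a fixed number $N$ of i.i.d. arms sharing one parameter. We assume known covariances, bounded observations and mean rewards, bounded densities, and a predictor coefficient bounded away from zero. Two arms admit regret $O(\log^2T)$, but for every $N\ge3$ the minimax regret is $\Theta(T^{(N-2)/(2N-2)})$. When performance is measured in actual rewards, the minimax rate is $T^{(N-2)/(3N-2)}$ up to logarithmic factors. Both lower bounds hold on instances where the linear rule is Bayes optimal. For $N\ge3$, we also find the optimal trade-off between regret and estimation accuracy.

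## 1. Introduction

Contextual bandits model repeated choices among options that come with side information. When the contexts are observed exactly and a margin condition holds, the optimal regret for linear rewards is logarithmic in the horizon (Goldenshluger & Zeevi, 2013). Contexts are often measured through noisy sensors, and it is natural to ask whether fast rates survive.

They do under normality. Yun et al. (2017) obtained regret of order $T^{2/3}$ against the optimal linear rule, and Park & Faradonbeh (2022) proved a poly-logarithmic bound for the greedy policy. Anonymous (2023), the starting point of this work, states poly-logarithmic regret and $T^{-1/2}$ estimation error for Thompson sampling with sub-Gaussian observations. That analysis treats the error of the linear predictor as centered conditionally on the observation. Park & Faradonbeh (2024) make an assumption that implies this property. In general, the error is only uncorrelated with the observation.

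Without conditional centering, adaptive selection biases least squares. The usual remedy is random exploration with inverse propensity weights (Chen et al., 2021; Guo & Xu, 2026). Guo et al. (2024) use it to obtain $\widetilde O(T^{2/3})$ regret with non-Gaussian context errors, for a different benchmark. For sparse linear models with a margin, Duan et al. (2024) obtain $\widetilde O(\sqrt T)$ regret with estimator variance of order $T^{-1/2}$. For bandits without contexts, Simchi-Levi & Wang (2023) show that regret $R$ forces squared estimation error of order $1/R$. These works do not settle whether some policy has poly-logarithmic regret in the sub-Gaussian model.

We show that the answer depends on the number of arms. In the setting with a single parameter and multiple i.i.d. contexts, under Assumption 2.1 below, the optimal exponents of $T$ are as follows.

| Number of arms | 2 | 3 | 4 | $N$ |
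|---|---|---|---|---|
| Regret as defined by Anonymous (2023) | 0 | 1/4 | 1/3 | $\alpha_N=\frac{N-2}{2N-2}$ |
| Actual reward lost to the linear rule | 0 | 1/7 | 1/5 | $\beta_N=\frac{N-2}{3N-2}$ |

The intuition is that the best linear predictor depends on the rewards of all observations, including poor ones. The linear rule selects an observation from the lowest fraction $u$ only when all $N$ arms fall there, which happens about $Tu^N$ times. Take $u=(R/T)^{1/N}$. A policy with regret $R$ then learns the rewards in this region to precision $R^{-1/2}$, which leaves an uncertainty of $u/\sqrt R$ in the predictor. Slow estimation caused by vanishing selection probabilities is familiar in econometrics (Khan & Tamer, 2010). Here the learner controls those probabilities and pays to raise them. To our knowledge, the resulting exponents are new.

Section 2 specifies the model, Section 3 gives a policy attaining the rates, and Section 4 states the results. Section 5 concludes, and all proofs are in the Appendix.

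We write $\|\cdot\|$ for the Euclidean norm, $y^{(j)}$ for the $j$th coordinate of $y$, and $I(\cdot)$ for an indicator. Constants $C$ depend only on $N$ and the bound $K$ below. Constants $c>0$ depend only on $N$. Both may change between occurrences.

## 2. Problem Formulation

At time $t$, arm $i\in\{1,\dots,N\}$ has a hidden context $x_i(t)\in\mathbb R^{d_x}$. Its observation and reward are
$$y_i(t)=Ax_i(t)+\xi_i(t)\in\mathbb R^{d_y},\qquad r_i(t)=x_i(t)^\top\mu_*+\varepsilon_i(t).\tag{1}$$
The variables $x_i(t),\xi_i(t),\varepsilon_i(t)$ are centered and mutually independent, with laws that do not depend on $i$ or $t$. We omit indices for a generic copy. The learner sees all $N$ observations, selects an arm $a(t)$, and receives its reward. It knows $A$ and the positive definite covariances $\Sigma_X$ of $x$ and $\Sigma_Y$ of $\xi$.

Let $\Sigma=A\Sigma_XA^\top+\Sigma_Y$. The best linear predictor of $r$ is $y^\top\eta_*$, where
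$$\eta_*=\Sigma^{-1}A\Sigma_X\mu_*=\Sigma^{-1}\mathbb E[yr].$$
The *linear rule* selects $a^*(t)=\arg\max_i y_i(t)^\top\eta_*$. Following Anonymous (2023), define
$$\mathrm{Regret}(T)=\sum_{t=1}^T\big(y_{a^*(t)}(t)-y_{a(t)}(t)\big)^\top\eta_*.$$
The function $m(y)=\mathbb E[r\mid y]$ need not be linear, so we also study
$$\mathrm{Loss}(T)=\sum_{t=1}^T\Big(m\big(y_{a^*(t)}(t)\big)-m\big(y_{a(t)}(t)\big)\Big).$$
Its expectation is the expected reward lost relative to the linear rule. The two measures coincide in Gaussian models. The linear rule is *Bayes optimal* if $a^*(t)$ almost surely maximizes $m(y_i(t))$.

**Assumption 2.1.** For some $K\ge1$:

1. Almost surely $\|y\|\le K$ and $|x^\top\mu_*|\le K$, and $\varepsilon$ is $K$-sub-Gaussian.
2. For every unit vector $w$, the variable $y^\top w$ has a density bounded by $K$.
3. $\|\eta_*\|\ge1/K$.

Let $\mathcal P(K)$ be the class of these instances. The *sub-Gaussian form* of the assumption replaces item 1 by $\mathbb E\exp((\|y\|^2+r^2)/K^2)\le2$. Item 2 gives $\lambda_{\min}(\Sigma)\ge1/(12K^2)$. In either form, therefore, $\|\Sigma^{-1}\|$, $\|\eta_*\|$ and $d_y$ are at most $C$.

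We call instances *matched* if they have $d_x=3$ and $d_y=2$, and share $A$, $\Sigma_X$, $\Sigma_Y$ and the laws of $y$, $\xi$ and $\varepsilon$. Our lower bounds use matched instances, so they hold even if the learner is given all of these.

## 3. Reinforcement Learning Policy

The policy estimates $\eta_*$ from the rewards of arm 1. It forces a pull of that arm when all its rivals look poor. Most forced pulls then agree with the greedy choice and cost nothing.

Fix $\rho\in[0,1]$. Epoch $\ell=1,2,\dots$ has $n=2^\ell$ rounds and uses a unit vector $w$ computed earlier. Set
$$u=n^{-(1-\rho)/N},\qquad\gamma=u^{N-1}.$$
Number the rounds of the epoch $t=1,\dots,n$. Define $M_t(v)=\max_{i\ge2}y_i(t)^\top v$ and $M_t=M_t(w)$. Round $t$ is *flagged* if
$$\#\{\tau\le t:M_\tau\le M_t\}\le\lceil\gamma t\rceil .$$
For a possible observation $y$, let
$$\chi_t(y)=I(t\text{ is flagged or }y^\top w>M_t),\qquad\nu(y)=\sum_{t=1}^n\chi_t(y).$$
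Thus $\nu(y)$ counts the rounds in which arm 1 would have been selected had it shown $y$. The first round is always flagged, so $\nu\ge1$. For a function $\varphi$, put
$$H[\varphi]=\sum_{t=1}^n\frac{\chi_t(y_1(t))}{\nu(y_1(t))}\,\varphi(y_1(t))\,r_1(t),\qquad\widehat\eta=\Sigma^{-1}H[y\mapsto y].\tag{2}$$
Only observed rewards enter this sum. The weights are those of the balance heuristic of Veach & Guibas (1995).

**Algorithm 1: Exploration against weak rivals**

Start from any unit vector $w$. In each epoch:

1. Select arm 1 in flagged rounds and $\arg\max_i y_i(t)^\top w$ in the others.
2. Compute $\widehat\eta$ by (2). Let $\widehat w=\widehat\eta/\|\widehat\eta\|$, or any unit vector if $\widehat\eta=0$.
3. Update $w$ by Rule A or Rule B.

**Rule A**, designed for regret, sets $w=\widehat w$.

**Rule B**, designed for loss, compares the estimated rewards of nearby directions. Fix a $1/n$-net $\mathcal N_n$ of the unit sphere with at most $(3n)^{d_y}$ points, and define
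$$\delta_n=n^{\rho-1/2}\ell^2,\qquad\widehat\pi_v(y)=\frac1n\sum_{t=1}^nI\big(y^\top v>M_t(v)\big).$$
The new $w$ maximizes $H[\widehat\pi_v]$ over $v\in\mathcal N_n$ with $\|v-\widehat w\|\le\delta_n$.

Neither rule needs $T$, $K$ or the law of $y$. Rule A runs in polynomial time, whereas the search in Rule B can be exponential in $d_y$.

## 4. Results

We first treat estimation, which drives the other bounds. Throughout, $T\ge2$.

### 4.1. Estimation accuracy

Let $\widehat\eta(T)$ be the estimate from the last epoch completed by time $T$.

**Theorem 4.1.** *On $\mathcal P(K)$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\eta(T)-\eta_*\|^2\le\begin{cases}CT^{-1}\log T,&N=2,\\ CT^{-1}\,T^{(1-\rho)(1-2/N)},&N\ge3.\end{cases}$$

The next theorem needs a regret guarantee on only one instance. That instance has linear $m$, so regret and loss agree on it.

**Theorem 4.2.** *Let $N\ge3$ and $1\le R\le T$. There are matched instances $P_0,P_1\in\mathcal P(20)$, with $m(y)=y^\top\eta_*$ under $P_0$, such that the following holds. For every policy with $\mathbb E_{P_0}\mathrm{Regret}(T)\le R$ and every estimator $\widetilde\eta$ based on its $T$ rounds,*
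$$\max_{P\in\{P_0,P_1\}}\mathbb E_P\|\widetilde\eta-\eta_*\|^2\ge\frac cT\Big(\frac TR\Big)^{1-2/N}.$$

Thus poly-logarithmic regret over the linear instances limits worst-case accuracy to order $T^{-1/N}$, up to logarithms.

### 4.2. Regret bounds

**Theorem 4.3.** *On $\mathcal P(K)$, Algorithm 1 with Rule A satisfies*
$$\mathbb E\,\mathrm{Regret}(T)\le\begin{cases}C\log^2T,&N=2,\ \rho=0,\\ CT^\rho,&N\ge3,\ \alpha_N\le\rho\le1.\end{cases}$$
*Under the sub-Gaussian form of Assumption 2.1, these bounds hold with an additional factor $\log^3T$.*

**Theorem 4.4.** *For every $N\ge3$ and $T$, there are two matched instances in $\mathcal P(20)$ on which the linear rule is Bayes optimal, such that every policy has $\mathbb E\,\mathrm{Regret}(T)\ge cT^{\alpha_N}$ on at least one of them.*

For $N\ge3$ and $K\ge20$, the minimax regret over $\mathcal P(K)$ is therefore $\Theta(T^{\alpha_N})$. Theorems 4.1–4.3 also show that, for $R=T^\rho$ with $\rho\in[\alpha_N,1]$, the best squared error compatible with regret $O(R)$ is $\Theta(T^{-2/N}R^{-(1-2/N)})$.

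The instances in Theorem 4.4 depend on $T$. In the sub-Gaussian class, allowing instance-dependent constants does not improve the exponent.

**Theorem 4.5.** *Let $N\ge3$. There is a family of matched instances satisfying the sub-Gaussian form of Assumption 2.1, with an absolute constant $K$, that has the following property. For every policy that is not given the horizon, some fixed member has $\mathbb E\,\mathrm{Regret}(T)\ge cT^{\alpha_N}$ for infinitely many $T$.*

In this family each arm is optimal with probability $1/N$, and $y$ has density at most $Ce^{-c\|y\|^2}$. The direction of the stacked observation therefore has a bounded density, as Assumption A.7 of Anonymous (2023) requires. A regret bound of $\mathrm{polylog}(T/\delta)$ with probability $1-\delta$ would imply poly-logarithmic expected regret, by Cauchy–Schwarz with $\delta=T^{-2}$.

Consequently, for $N\ge3$, the bounds in Theorems 4.7 and 4.9 of that paper cannot hold for all sub-Gaussian instances, under any policy. The latter theorem is covered because arm-specific parameters may be equal. The step that fails is the conditional centering in their Lemma A.1. Results that assume normality or conditional centering are unaffected.

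### 4.3. Bounds for the loss of reward

The obstruction persists when actual rewards are counted, with a smaller exponent.

**Theorem 4.6.**

*(a) For every $N\ge3$ and $T$, there are two matched instances in $\mathcal P(20)$ on which the linear rule is Bayes optimal, such that every policy has $\mathbb E\,\mathrm{Loss}(T)\ge cT^{\beta_N}$ on at least one of them.*

*(b) For every $N\ge2$, Algorithm 1 with Rule B and $\rho=\beta_N$ satisfies $\mathbb E\,\mathrm{Loss}(T)\le CT^{\beta_N}\log^4T$ on $\mathcal P(K)$.*

## 5. Conclusion

For i.i.d. arms with a shared parameter, under Assumption 2.1, poly-logarithmic regret extends beyond linear conditional means for two arms and fails for three or more. We found the optimal exponents for regret, reward loss and estimation.

Our lower bounds use a hidden coordinate and non-Gaussian sensing noise. They do not determine the rates when $A$ is invertible or the sensing noise is Gaussian. We also leave open the sharp logarithmic factors for $N=2$ and for the loss, and the dependence of the constants on $N$ and $d_y$.

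## A. Appendix

### A.1. Proof of Theorem 4.1

Fix an epoch and condition on the earlier ones, so that $w$ is fixed. Let $F$ be the distribution function of $y^\top w$, and define
$$U(y)=F(y^\top w),\qquad\bar U(y)=\max\{u,U(y)\},\qquad V_t=F(M_t)^{N-1}.$$
The variable $U(y)$ is uniform on $[0,1]$. The $V_t$ are i.i.d. uniform and almost surely have the same order as the $M_t$. We record that $nu^N=n^\rho$, that $n\gamma\ge n^{1/N}$, and that
$$\Lambda_n:=\mathbb E\,\bar U(y)^{1-N}=u^{2-N}+\int_u^1p^{1-N}dp\le\begin{cases}1+\log n,&N=2,\\2n^{(1-\rho)(1-2/N)},&N\ge3.\end{cases}\tag{3}$$

**Lemma A.1.** *For each fixed $y$, $\mathbb E[1/\nu(y)]\le2/(n\bar U(y)^{N-1})$. Also, with probability at least $1-C/n$,*
$$\nu(y)\ge n\bar U(y)^{N-1}/4\quad\text{for all }y.\tag{4}$$

*Proof.* The ranks of $V_t$ among $V_1,\dots,V_t$ are independent and uniform, because rank sequences are in bijection with orderings. Hence the number $Z_0$ of flagged rounds is a sum of independent Bernoulli variables with mean at least $n\gamma$. The count $Z_1=\#\{t:M_t<y^\top w\}$ is binomial with mean $nU(y)^{N-1}$. For $Z\in\{Z_0,Z_1\}$ we have $\nu(y)\ge\max\{1,Z\}\ge(1+Z)/2$, and
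$$\mathbb E\frac1{1+Z}=\int_0^1\mathbb E[p^Z]\,dp\le\int_0^1e^{-(1-p)\mathbb EZ}dp\le\frac1{\mathbb EZ}.$$
This proves the first claim.

For the second, consider $Z_0$ and the counts $\#\{t:V_t<2^j\gamma\}$ for integers $j\ge0$ with $2^j\gamma\le1$. There are at most $\ell+2$ counts. By Chernoff's bound, each is at least half its mean except with probability $\exp(-n^{1/N}/8)$. Suppose all of them are. If $U(y)\le u$, then (4) follows from $Z_0$. Otherwise it follows from the largest $j$ with $2^j\gamma\le U(y)^{N-1}$. ∎

Let $\mathcal G$ be generated by the earlier epochs and the observations of arms $2,\dots,N$ in this epoch. Write $\mathbb E'$ for integration over an independent copy of $(y,r)$.

**Lemma A.2.** *Let $\varphi$ be a $\mathcal G$-measurable real function, bounded on the support of $y$. Given $\mathcal G$, the variable $H[\varphi]$ has mean $\mathbb E'[\varphi m]$ and variance at most $\mathbb E'[\varphi^2r^2/\nu]$. For $q>0$, with conditional probability at least $1-2e^{-q}$,*
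$$\big|H[\varphi]-\mathbb E'[\varphi m]\big|\le C\Big(\sqrt{q\,\mathbb E'[\varphi^2/\nu]}+q\,\|\varphi/\nu\|_\infty\Big).\tag{5}$$

*Proof.* The functions $\chi_t$ and $\nu$ are $\mathcal G$-measurable. The pairs $(y_1(t),r_1(t))$ are i.i.d. and independent of $\mathcal G$. So the summands $X_t$ in (2) are conditionally independent, and $\sum_t\chi_t=\nu$ gives
$$\sum_t\mathbb E[X_t\mid\mathcal G]=\mathbb E'[\varphi r],\qquad\sum_t\mathbb E[|X_t|^p\mid\mathcal G]=\mathbb E'\big[|\varphi r|^p/\nu^{p-1}\big].$$
This proves the mean and variance claims. Since $\mathbb E[|r|^p\mid y]\le p!\,C^p$, the last expression is at most $p!\,C^p\,\mathbb E'[\varphi^2/\nu]\,\|\varphi/\nu\|_\infty^{p-2}$ for $p\ge2$.

Bernstein's inequality (Boucheron et al., 2013, Theorem 2.10) states that if independent variables satisfy $\sum_t\mathbb E|X_t|^p\le p!\,SB^{p-2}/2$ for all integers $p\ge2$, then their sum is within $\sqrt{2Sq}+Bq$ of its mean with probability at least $1-2e^{-q}$. This gives (5). ∎

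Apply the variance bound to each coordinate of $y$, and then use Lemma A.1. For every $w$,
$$\mathbb E\|\widehat\eta-\eta_*\|^2\le\frac Cn\,\mathbb E\frac{\|y\|^2r^2}{\bar U(y)^{N-1}}\le\frac{C\Lambda_n}n.\tag{6}$$
The last completed epoch has $T/4\le n\le T$, so (3) proves Theorem 4.1. ∎

### A.2. Construction of the hard instances

Choose masses $0\le u_j\le8^{-j^2}$ for $j\ge1$. Each arm has an integer *level* $k$. *Block* $j$ consists of the levels $-3j+1,\,-3j,\,-3j-1$, with respective probabilities $u_j/4,\,u_j/2,\,u_j/4$. The function $g_j(k)$ equals $1,-1,1$ on these levels and zero elsewhere. The remaining levels have probabilities
$$\mathbb P(k=1)=\frac{1+\sum_j(3j-1)u_j}2\ge\frac12,\qquad\mathbb P(k=-1)=\frac{1-\sum_j(3j+1)u_j}2\ge\frac15 .$$
Direct calculation gives $\mathbb Ek=\mathbb Eg_j=\mathbb E[kg_j]=0$, $\mathbb Eg_j^2=u_j$ and $\mathbb Ek^2\ge1$.

Let $z$ and $\xi$ be uniform on $[-\frac12,\frac12]^2$ and let $\varepsilon\sim\mathcal N(0,1)$, with $k,z,\xi,\varepsilon$ independent. Take parameters $|\theta_j|\le1$ and $b=(b_1,b_2)$, where $b_1\in[0,\frac14]\cup\{1\}$ and $|b_2|\le1$. Define
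$$s=\Big(4k,\ \sum_jg_j(k)\Big)^\top+z,\qquad y=s+\xi,$$
$$f=4k+\sum_j\theta_jg_j(k)+2b^\top z,\qquad r=f+\varepsilon .$$

The matrix $\Sigma$ is diagonal, with $\Sigma_{11}=16\mathbb Ek^2+\frac16$ and $\Sigma_{22}=\sum_ju_j+\frac16\in[\frac16,\frac13]$. Hence
$$\eta_*^{(1)}=\frac{16\mathbb Ek^2+b_1/6}{\Sigma_{11}}\in[0.98,1],\qquad\eta_*^{(2)}=\frac{\sum_ju_j\theta_j+b_2/6}{\Sigma_{22}}.\tag{7}$$
Call $\kappa=\eta_*^{(2)}/\eta_*^{(1)}$ the *slope*.

Since $|y^{(1)}-4k|\le1$, the observation determines both $k$ and $z+\xi$. By exchangeability, $\mathbb E[z\mid z+\xi]=(z+\xi)/2$. Therefore
$$m(y)=4k+\sum_j\theta_jg_j(k)+b^\top(z+\xi).\tag{8}$$

**Lemma A.3.** *These laws are instances of (1), and those with the same masses are matched. They satisfy the sub-Gaussian form of Assumption 2.1 with an absolute $K$. If $u_j=0$ for all $j\ge2$, they belong to $\mathcal P(20)$.*

*Proof.* Write $f=s^\top a+f_\perp$, where $f_\perp$ is uncorrelated with $s$, and let $\omega^2=\mathbb Ef_\perp^2$. The variables $k,z^{(1)}$ are uncorrelated with the variables $g_j,z^{(2)}$. Moreover, $4k+2b_1z^{(1)}=s^{(1)}+(2b_1-1)z^{(1)}$. Regressing this part on $s^{(1)}$ gives
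$$\omega^2\ge\frac{(2b_1-1)^2}{12}\cdot\frac{16\mathbb Ek^2}{16\mathbb Ek^2+1/12}\ge\frac1{52}.$$
Set $x=(s,f_\perp/\omega)$, $\mu_*=(a,\omega)$ and $A=[I_2\ \ 0]$. Then (1) holds, and $\Sigma_X=\mathrm{diag}(\mathrm{Cov}(s),1)$ depends only on the masses. So does the law of $y$. The norm of $\mu_*$ is bounded by an absolute constant, and a common rescaling of $x$ and $A$ makes it at most one if desired.

Every unit projection of $y$ contains an independent uniform variable on an interval of length at least $1/\sqrt2$. This gives item 2 of the assumption, and (7) gives item 3. The bound on the masses makes $k$, and hence $x$, $y$ and $r$, uniformly sub-Gaussian. With only one block, $\|y\|\le18$ and $|f|\le19$. ∎

We use the Bretagnolle–Huber inequality $\int\min(dP,dP')\ge\frac12e^{-\mathrm{KL}(P\|P')}$ (Tsybakov, 2009, Lemma 2.6). It implies that, for nonnegative functions with $\psi+\psi'\ge h$,
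$$\mathbb E_P\psi+\mathbb E_{P'}\psi'\ge\tfrac h2\,e^{-\mathrm{KL}(P\|P')}.\tag{9}$$

**Lemma A.4.** *Fix a policy. Let $P,P'$ be two of the above instances that differ only in $\theta_j$, for one index $j$, and in $b_2$. Let $\mathrm{KL}$ denote $\mathrm{KL}(P\|P')$ for the $T$-round histories. Let $Q_j$ count the rounds in which the selected arm lies in block $j$.*

1. $\mathrm{KL}\le(\theta_j-\theta_j')^2\,\mathbb E_PQ_j+T(b_2-b_2')^2$.
2. *If $|\kappa|\le\frac18$, then $\mathbb E_PQ_j\le T(\sum_{l\ge j}u_l)^N+\mathbb E_P\mathrm{Regret}(T)$.*
3. *If $|\kappa|,|\kappa'|\le\frac18$ and $|\kappa-\kappa'|=2\epsilon$, then*
$$\mathbb E_P\mathrm{Regret}(T)+\mathbb E_{P'}\mathrm{Regret}(T)\ge cT\epsilon^2e^{-\mathrm{KL}}.$$

*Proof.* (1) Given $y$, the reward is a mixture of the laws $\mathcal N(f,1)$ over the conditional law of $z$. That conditional law is the same in both instances. By convexity, the divergence between the reward laws is at most
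$$\tfrac12\mathbb E[(f-f')^2\mid y]\le(\theta_j-\theta_j')^2g_j(k)^2+(b_2-b_2')^2.$$
The observation laws and the policy's decision kernels agree in the two instances, so the chain rule gives the claim.

(2) Observations at different levels differ by at least 2 in the first coordinate and by at most 4 in the second. The higher level therefore has a larger value of $y^\top\eta_*$, by at least $0.98(2-\frac12)>1$. Selecting block $j$ thus costs regret at least 1, unless all $N$ arms lie in blocks $l\ge j$.

(3) Let $\kappa_0=(\kappa+\kappa')/2$ and $\Delta=y_1(t)-y_2(t)$. Consider the event that arms 1 and 2 have level 1, the other arms have level $-1$, and
$$\Delta^{(2)}\ge1,\qquad|\Delta^{(1)}+\kappa_0\Delta^{(2)}|\le\epsilon/2 .$$
Given these levels, the coordinates of $\Delta$ are independent sums of four uniform variables. Their densities are bounded below on $[-\frac32,\frac32]$, and $|\kappa_0\Delta^{(2)}|\le\frac14$. So the event has probability at least $c\epsilon$.

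On this event, arm 1 leads every other arm by at least $\epsilon/4$ under slope $\kappa_0+\epsilon$. Arm 2 does so under slope $\kappa_0-\epsilon$. The current observations are independent of the past and have the same law in both instances. Hence, for every past history, the two conditional expected regrets of round $t$ sum to at least $c\epsilon^2$. Apply (9) to the past history, whose divergence is at most $\mathrm{KL}$, and sum over $t$. ∎

### A.3. Proof of Theorem 4.2

For $R\in[1,T]$, use a single block, with
$$u_1=\frac18\Big(\frac RT\Big)^{1/N},\qquad\epsilon=\frac{u_1}{\sqrt R}.\tag{10}$$
Then $Tu_1^N\le R$, $\epsilon\le\frac18$ and $T\epsilon^2=\frac1{64}(T/R)^{1-2/N}$.

Take $b=(1,0)$. Let $\theta_1=0$ under $P_0$ and $\theta_1=R^{-1/2}$ under $P_1$. By (7) and (8), $P_0$ has $\eta_*=(1,0)^\top$ and $m(y)=y^{(1)}$. The two values of $\eta_*$ are at distance $\epsilon/\Sigma_{22}\ge3\epsilon$, so the two squared errors of any estimate sum to at least $9\epsilon^2/2$. Parts 1 and 2 of Lemma A.4 give $\mathrm{KL}\le2$. Now (9) proves the theorem. ∎

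### A.4. Proof of Theorem 4.3

Call a round a *deviation* if the selected arm does not maximize $y_i(t)^\top w$.

**Lemma A.5.** *The expected number of deviations in an epoch is at most $Cn^\rho$.*

*Proof.* Given the rivals' observations, a flagged round is a deviation with probability $F(M_t)=V_t^{1/(N-1)}$. The rank of $V_t$ among $V_1,\dots,V_t$ is uniform and independent of their order statistics $V_{(j)}$. Since $\mathbb EV_{(j)}=j/(t+1)$, Jensen's inequality bounds the probability of a deviation by
$$\frac1t\sum_{j\le\lceil\gamma t\rceil}\Big(\frac j{t+1}\Big)^{\frac1{N-1}}\le\Big(\gamma+\frac1t\Big)^{\frac N{N-1}}\le2u^N+2t^{-\frac N{N-1}}.$$
Sum over $t\le n$ and use $nu^N=n^\rho$. ∎

Fix an estimate $\widehat\eta$ and let $e=\|\widehat\eta-\eta_*\|$. If arm $i$ is best for $\eta_*$ and arm $j$ is best for $\widehat\eta$, then
$$0\le(y_i-y_j)^\top\eta_*\le2Ke.$$
For each fixed pair $i\ne j$, the variable $(y_i-y_j)^\top\eta_*$ has density at most $K^2$. Summing over pairs shows that the greedy choice has expected regret at most $Ce^2$ per round. This is the usual margin argument.

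Each deviation adds at most $C$. By (6) and Lemma A.5, the epoch following one of length $n$ has expected regret at most $C(\Lambda_n+n^\rho)$. For $N\ge3$, the condition $\rho\ge\alpha_N$ is equivalent to $(1-\rho)(1-2/N)\le\rho$. The epoch bounds then sum geometrically to $CT^\rho$. For $N=2$ and $\rho=0$, they sum to $C\log^2T$.

For the sub-Gaussian form, note that Lemmas A.1 and A.5 and the first inequality in (6) do not use boundedness. Let $W=\max_i(\|y_i\|+|r_i|)$. Choose $L=C\sqrt{\log n}$ so that $\mathbb E[(1+W)^4I(W>L)]\le n^{-2}$, and split each expectation according to whether $W\le L$. Since $\bar U^{1-N}\le n$, the bound (6) becomes $CL^4\Lambda_n/n$. The greedy regret per round becomes $CL^2e^2+Cn^{-2}$. Deviations cost at most $CLn^\rho$ per epoch. The epoch bound therefore grows by at most a factor $CL^6\le C\log^3T$. ∎

### A.5. Proof of Theorem 4.4

For $R\in[1,T]$, use (10) and set
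$$b_1=\frac1{32\epsilon\sqrt T}=\frac14\Big(\frac RT\Big)^{\frac12-\frac1N}\le\frac14 .$$
This determines $\eta_*^{(1)}$. Define instances $P_\pm$ by
$$b_2=\pm b_1\epsilon,\qquad\theta_1=\pm\frac\epsilon{u_1}\Big(\eta_*^{(1)}\Sigma_{22}-\frac{b_1}6\Big).$$
Then $|\theta_1|\le1/(3\sqrt R)$, and (7) shows that the slopes are $\pm\epsilon$.

By (8), two observations at the same level satisfy
$$m(y)-m(y')=\frac{b_1}{\eta_*^{(1)}}\,(y-y')^\top\eta_*.\tag{11}$$
If $y$ has a higher level than $y'$, then
$$m(y)-m(y')\ge4-2|\theta_1|-2(b_1+|b_2|)>1,\qquad1<(y-y')^\top\eta_*\le23.\tag{12}$$
So $m(y)$ and $y^\top\eta_*$ rank observations identically, and the linear rule is Bayes optimal.

Whenever $\mathbb E_{P_+}Q_1\le2R$, part 1 of Lemma A.4 gives $\mathrm{KL}\le\frac89+\frac1{256}<1$. Part 3 then yields
$$\mathbb E_{P_+}\mathrm{Regret}(T)+\mathbb E_{P_-}\mathrm{Regret}(T)\ge c\,(T/R)^{1-2/N}.\tag{13}$$
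Take $R=T^{\alpha_N}$, so that $(T/R)^{1-2/N}=R$. If $\mathbb E_{P_+}\mathrm{Regret}(T)>R$, we are done. Otherwise part 2 gives $\mathbb E_{P_+}Q_1\le2R$, and (13) applies. ∎

### A.6. Proof of Theorem 4.5

For a sign sequence $\sigma\in\{-1,1\}^{\mathbb N}$, take
$$u_j=8^{-j^2},\qquad b=(1,0),\qquad\theta_j=\tfrac18\sigma_ju_j^{(N-2)/2}.$$
By (7), $|\kappa|\le\frac68\sum_ju_j<\frac18$. Put $T_j=u_j^{2-2N}$ and $R_j=T_j^{\alpha_N}$. Then $R_j=T_ju_j^N$ and $\theta_j^2=1/(64R_j)$.

Consider two sequences that differ only in $\sigma_j$. Half the difference of their slopes is $\epsilon=u_j|\theta_j|/\Sigma_{22}$, so $T_j\epsilon^2\ge9R_j/64$. Suppose the first has expected regret at most $R_j$ at time $T_j$. Since $\sum_{l\ge j}u_l\le2u_j$, parts 1 and 2 of Lemma A.4 give $\mathrm{KL}\le(2^N+1)/16$. Part 3 then shows that the two expected regrets sum to at least $cR_j$.

In either case, at least one member of each such pair belongs to
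$$S_j=\{\sigma:\mathbb E_\sigma\mathrm{Regret}(T_j)\ge cR_j\}.$$
Under independent uniform signs, every $S_j$ therefore has probability at least $1/2$. So does $\bigcap_J\bigcup_{j\ge J}S_j$, by continuity from above. Any sequence in this set proves the theorem. ∎

### A.7. Proof of Theorem 4.6

**Part (a).** Use the instances $P_\pm$ of Section A.5 with $R=T^{\beta_N}$, so that $(T/R)^{1/2-1/N}=R$. By (11), (12) and $b_1\le\frac14$,
$$\mathrm{Loss}(T)\ge\frac{b_1}6\,\mathrm{Regret}(T).$$
By (12), selecting block 1 loses at least 1 unless all arms lie in that block. Hence $\mathbb E_{P_+}Q_1\le R+\mathbb E_{P_+}\mathrm{Loss}(T)$.

If $\mathbb E_{P_+}\mathrm{Loss}(T)>R$, we are done. Otherwise (13) applies, and the two expected losses sum to at least $cb_1(T/R)^{1-2/N}=cR/4$.

**Part (b).** For a unit vector $v$, let $J(v)$ be the expected reward of the arm maximizing $y_i^\top v$. By symmetry of the arms,
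$$J(v)=N\,\mathbb E\big[m(y)\,I(y^\top v>M_t(v))\big],$$
where $y$ is independent of $M_t(v)$. For unit vectors $v,w$,
$$I(y^\top v>M_t(v))\ne I(y^\top w>M_t(w))\quad\Longrightarrow\quad|y^\top w-M_t(w)|\le2K\|v-w\|.\tag{14}$$
Together with the density bound, this shows that $J$ is $C$-Lipschitz.

Let $w_*=\eta_*/\|\eta_*\|$, and fix $v_*\in\mathcal N_n$ within $1/n$ of $w_*$. The choice $\rho=\beta_N$ gives
$$\delta_n=u\,n^{-\rho/2}\ell^2.$$
We may assume that $n$ exceeds a constant depending on $N$ and $K$, since the earlier epochs contribute at most $C$. Write $w^+$ for the output of Rule B.

*Step 1: the candidates are close to $w_*$.* By (3), $\Lambda_n/n\le C\ell u^2n^{-\rho}$. Also $1/(n\gamma)=un^{-\rho}$. On the event (4), apply (5) to the coordinates of $y$ with $q=C\ell$. For every current $w$, with probability at least $1-C/n$,
$$\|\widehat w-w_*\|\le2K\|\widehat\eta-\eta_*\|\le C\ell\,u\,n^{-\rho/2}\le\delta_n/2 .$$
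Then $v_*$ is a candidate in Rule B, and all candidates lie in the deterministic set
$$\mathcal B=\{v\in\mathcal N_n:\|v-w_*\|\le2\delta_n\}.$$
The same argument for the preceding epoch gives $\|w-w_*\|\le2\delta_{n/2}\le4\delta_n$, except with probability $C/n$. Condition on a past for which this holds. For $v\in\mathcal B$ we then have $\|v-w\|\le6\delta_n$. Put $\varphi_v=\widehat\pi_v-\widehat\pi_w$.

*Step 2: the error due to the rivals.* The quantity $\mathbb E'[\varphi_vm]$ is the average of the $n$ i.i.d. variables
$$\mathbb E'\Big[m(y)\Big(I(y^\top v>M_t(v))-I(y^\top w>M_t(w))\Big)\Big].$$
They have mean $(J(v)-J(w))/N$, and (14) bounds them by $C\delta_n$ in absolute value. By Hoeffding's inequality and a union bound, with probability at least $1-C/n$,
$$\Big|\mathbb E'[\varphi_vm]-\frac{J(v)-J(w)}N\Big|\le C\delta_n\sqrt{\ell/n}\quad\text{for all }v\in\mathcal B.\tag{15}$$

*Step 3: the error due to arm 1.* Let $\lambda=12K^2\delta_n$. Since $F$ is $K$-Lipschitz, (14) implies
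$$|\varphi_v(y)|\le\frac1n\,\#\{t:|F(M_t)-U(y)|\le\lambda\}.$$
The variables $F(M_t)$ have density $(N-1)p^{N-2}$ on $[0,1]$. Cover this interval by consecutive cells of length $\lambda$. By Chernoff's bound, with probability at least $1-C/n$, every cell count is at most twice its mean plus $C\ell$. The window around $U(y)$ meets at most three cells, so
$$|\varphi_v(y)|\le C\big(\delta_n(U(y)+\delta_n)^{N-2}+\ell/n\big)\le C\delta_n\bar U(y)^{N-2}.$$
The last inequality uses $\delta_nu^{N-2}\ge\ell^2/n$ and, when $N\ge3$, $\delta_n\le Cu$.

Combining this with (4) and $u\ge n^{-1/2}$ gives
$$\mathbb E'[\varphi_v^2/\nu]\le\frac{C\delta_n^2}n\,\mathbb E'\bar U^{N-3}\le\frac{C\delta_n^2\ell}n,\qquad\|\varphi_v/\nu\|_\infty\le\frac{C\delta_n}{nu}\le\frac{C\delta_n}{\sqrt n}.$$
The functions $\varphi_v$ and the events used for these two bounds are $\mathcal G$-measurable. We may therefore apply (5) with $q=C\ell$ and take a union bound over $\mathcal B$. Together with (15), this shows that with probability at least $1-C/n$,
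$$\Big|H[\varphi_v]-\frac{J(v)-J(w)}N\Big|\le\frac{C\delta_n\ell}{\sqrt n}\quad\text{for all }v\in\mathcal B.\tag{16}$$

*Step 4: summation.* By linearity of $H$, the vector $w^+$ maximizes $H[\varphi_v]$ among the candidates. Compare it with $v_*$ using (16), and use the Lipschitz property of $J$. Since $|J|\le K$, the failure events contribute at most $C/n$. We obtain
$$\mathbb E[J(w_*)-J(w^+)]\le\frac{C\delta_n\ell}{\sqrt n}+\frac Cn\le Cn^{\rho-1}\ell^3.$$
The next epoch has at most $2n$ rounds before time $T$. Each deviation adds at most $2K$ to its loss, so by Lemma A.5 its expected loss is at most $Cn^\rho\ell^3$. Summing over at most $C\log T$ epochs gives $\mathbb E\,\mathrm{Loss}(T)\le CT^{\beta_N}\log^4T$. ∎
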